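\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{myalgorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\S{\mathcal{S}}
\def\A{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\rd}[1]{\lfloor #1 \rfloor_{\V}}

\begin{document}

\title{Sample Complexity of Average-Reward Multichain MDPs:\\ The Value of the Transition Graph}
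\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
We determine how many samples are saved by knowing the transition graph when learning a near gain-optimal policy in a multichain Markov decision process (MDP). The known minimax bound is $\widetilde\Theta(D/\eps^2)$ samples per state-action pair, where $D$ is the span of the optimal bias plus the longest expected transient time of any policy. We show that, given the graph, $D$ can be replaced by a parameter $\kappa\le 1+D$ of a single optimal policy. It involves only the bias inside that policy's recurrent classes and the transient steps whose probabilities matter for its gain, and it can equal $1$ while $D$ is arbitrarily large. Our algorithm runs pessimistic value iteration on Bather's decomposition. It uses no discounting and no prior bounds, certifies the gain of its output, and competes with all stationary policies simultaneously. Its sample complexity $\widetilde O(\kappa/\eps^2)$ is minimax optimal. Without the graph, we show that the minimax complexity is $\widetilde\Theta(\kappa/\eps^2+\min\{D/\eps,\,1/p_{\min}\})$, where $p_{\min}$ is the least positive transition probability. Thus, once $\kappa$ is fixed, the optimal bias span and the transient time enter only at order $1/\eps$, and only as the price of not knowing the graph.
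\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), the learner knows which state transitions are possible but not how likely they are. This paper determines what such qualitative knowledge, the \emph{transition graph}, is worth in samples. We consider finite Markov decision processes (MDPs) under the average-reward criterion, with no restriction on their chain structure.

In a multichain MDP, a policy has two tasks: to steer the process into good recurrent classes, and to collect reward once it is there. The classical theory reflects this in two nested optimality equations, satisfied by the optimal gain $g^*$ and the optimal bias $h^*$ \cite[Chaps.~9--10]{Put94}:
\begin{equation}\label{eq-aoe}
 g^*(s)=\max_{a} P_{sa}g^*,\qquad
 g^*(s)+h^*(s)=\max_{a:\,P_{sa}g^*=g^*(s)}\{r(s,a)+P_{sa}h^*\}.
\end{equation}
Here $P_{sa}$ denotes expectation over the next state. The statistical theory is due to Zurek and Chen \cite{ZuC24}. With a generative model, they showed that $\widetilde\Theta(D/\eps^2)$ samples per state-action pair are needed in the worst case to find an $\eps$-optimal policy. The parameter is $D=\spn(h^*)+B$, where $B$ is the longest expected time that any policy spends in transient states. Both terms of $D$ can be large merely because some transition takes a long time, although the gain does not depend on how long a policy takes to settle.

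Yu and Heidt \cite{YuH26} recently proposed RL algorithms that take the transition graph as input. Following Bather \cite{Bat73}, Schweitzer \cite{Sch84}, and Ohno \cite{Ohn88}, they split the problem into communicating sub-MDPs and an aggregated optimal stopping problem (OSP), and they prove almost-sure convergence. They give no finite-sample bounds. They leave open how to remove the graph assumption and, more broadly, how qualitative structure can be learned and exploited separately from transition probabilities. We answer these questions in terms of minimax sample complexity.

Our starting point is that the graph establishes two kinds of facts that no finite sample can: that a set of states is never left, and that a set is reached with probability one. A learner with these facts should pay only for estimating the gain inside recurrent classes, and for transient steps whose possible outcomes differ in gain. In Section~\ref{sec-params} we define a parameter $\kappa\le 1+D$ that measures these two costs for the simplest gain-optimal policy. Our main result (Theorem~\ref{thm-minimax}) is that the minimax number of samples per state-action pair is
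\begin{equation}\label{eq-summary}
 \widetilde\Theta\Big(\frac{\kappa}{\eps^2}\Big)\ \text{ with the graph},\qquad
 \widetilde\Theta\Big(\frac{\kappa}{\eps^2}+\min\Big\{\frac{D}{\eps},\frac1{p_{\min}}\Big\}\Big)\ \text{ without it},
\end{equation}
where $p_{\min}$ is the least positive transition probability. Both bounds improve on $\widetilde O(D/\eps^2)$ by factors that can be arbitrarily large. The improvement does not contradict the lower bound of \cite{ZuC24}, which is a worst case over all values of $\kappa$.

The first upper bound follows from an oracle inequality (Theorem~\ref{thm-graph}). One output policy competes with every stationary policy at every initial state, with an error determined by that policy alone. No data are needed at the transient steps that the graph already resolves. The second upper bound uses two methods. One estimates the graph and then trusts it (Corollary~\ref{cor-learned}). The other tolerates unseen transitions and has error $\widetilde O(\sqrt{\kappa/n}+D/n)$ with $n$ samples per pair (Theorem~\ref{thm-nograph}). We also show that no rule based on the data alone has the guarantees of both (Proposition~\ref{prop-adapt}).

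The closest earlier upper bounds concern weakly communicating MDPs. The oracle inequality of \cite{ZuC25a} applies to policies of constant gain and involves their bias span over the whole state space. The offline bound of \cite{ZZC25} depends on a single unichain policy, and that paper proves that, with the graph unknown, data at its transient states are necessary. For multichain planning, \cite{ZuC25b} refines $B$ to a gain-dropping time, which is still a maximum over policies. For recurrence objectives, Wagner, Witzman, and Ong \cite{WWO25} learn the decomposition from samples and obtain the complexity $\widetilde\Theta(1/p+B/\eps^2)$, where $p$ bounds certain transition probabilities from below. Known graphs are also used in statistical model checking \cite{AKW19,AGKM22,MWW24} and in online mean-payoff learning \cite{KPR18}. The observation that graph analysis makes some probabilities irrelevant is familiar there. To our knowledge, neither bound in \eqref{eq-summary} was known.

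Several of our tools are borrowed. The four-phase architecture is that of the base algorithm of \cite{YuH26}. Our confidence bound is the empirical-likelihood bound in its betting form \cite{HoT10,OrJ24}, analyzed by the universal portfolio argument \cite{CoO96}. We handle dependence on the data by a version of the leave-one-out method of Agarwal, Kakade, and Yang \cite{AKY20}; see \cite{ZuC26} for a recent sharpening. Our variance estimates play the role of the total-variance bound of \cite{AMK13}. The new step is to work with \emph{greatest subsolutions} of pessimistic Bellman inequalities on Bather's decomposition. The decomposition makes every subsolution of the true inequalities a valid lower bound on the gain. The analysis then needs only one good subsolution, and never needs a contraction rate or a horizon.

Section~\ref{sec-prel} gives background and defines $\kappa$. Sections~\ref{sec-graph} and~\ref{sec-nograph} present the algorithms and their guarantees, with and without the graph. Section~\ref{sec-minimax} states the minimax result. Proofs are in Sections~\ref{sec-prf1}--\ref{sec-prf3}, and Section~\ref{sec-concl} discusses limitations.

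\section{Preliminaries}\label{sec-prel}

\subsection{Average-reward MDPs: notation and sampling model}

Let $\M=(\S,\A,p,r)$ be a finite MDP, where $\A$ is the set of feasible state-action pairs. As is usual in sample complexity analysis, the rewards $r(s,a)\in[0,1]$ are known (see Remark~\ref{rem-rewards}). The transition graph is the family of sets $G(s,a):=\{y: p(y\mid s,a)>0\}$. For a function $v$ on states, $P_{sa}v$ and $\Var_{sa}(v)$ are its mean and variance under $p(\cdot\mid s,a)$, and $\osc_{sa}(v)$ is the difference between its maximum and minimum on $G(s,a)$. We write $\spn(v):=\max v-\min v$ and $v^+:=\max\{v,0\}$.

Let $\Pi$ be the set of nonrandomized stationary policies. A policy $\pi\in\Pi$ has a transition matrix $P_\pi$, a limiting matrix $P^*_\pi$, a gain $g_\pi=P_\pi^*r_\pi$, and a bias $h_\pi$. They satisfy $g_\pi=P_\pi g_\pi$ and $g_\pi+h_\pi=r_\pi+P_\pi h_\pi$. Some $\pi\in\Pi$ has $g_\pi=g^*$ and $h_\pi=h^*$ \cite{Put94}. The \emph{loss} of a policy $\pi$ is $\max_s\{g^*(s)-g_\pi(s)\}$. When $\pi$ is fixed, we abbreviate the subscript $s\pi(s)$ to $s$.

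The data consist of $n(s,a)$ next states drawn from $p(\cdot\mid s,a)$ for each $(s,a)\in\A$, all independent. The counts are nonrandom and satisfy $0\le n(s,a)\le n$, where $n\ge1$. For a confidence parameter $\delta\in(0,1)$, set
\[
 L:=\log\big(|\A|(n+1)^5/\delta\big)\ge 1 .
\]

\subsection{Bather's decomposition}

We need only the following properties of the decomposition, and not its ordering into levels.

\begin{lemma}[{\cite{Bat73,Sch84}; see \cite[Sec.~3.1.1]{YuH26}}]\label{lem-bather}
The graph $G$ determines disjoint sets $C\subset\S$, called classes, such that:
\begin{itemize}
\item[\rm (i)] each $C$ is a communicating MDP under the nonempty action sets $\A_C(s):=\{a: G(s,a)\subset C\}$;
\item[\rm (ii)] every recurrent class of every stationary policy lies in one of the classes.
\end{itemize}
\end{lemma}

The classes are also known as maximal end components, and they can be computed from $G$ in polynomial time. Actions in $\A_C(s)$ are called \emph{class-preserving}. A \emph{block} is either a class or a single state that belongs to no class. For a block $b$, let $\cE(b)$ be the set of its \emph{exit pairs}, that is, pairs $(s,a)$ with $s\in b$ that are not class-preserving. For a block that is not a class, these are all of its pairs. We regard functions on blocks as functions on states.

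For a nonempty $Z\subset C$, we say that a policy \emph{routes to $Z$} if, at each $s\in C\setminus Z$, it takes a class-preserving action with a successor strictly closer to $Z$. Distance is measured in the graph of class-preserving pairs, so such actions can be read off from $G$.

\subsection{Complexity parameters}\label{sec-params}

For $\pi\in\Pi$, let $t_\pi(s)$ be the expected time to reach a recurrent state of $\pi$ from $s$. The parameters of \cite{ZuC24} are
\[
 B:=\max_{\pi\in\Pi}\max_s t_\pi(s),\qquad D(\M):=\spn(h^*)+B .
\]
We replace each of the two terms by a smaller one.

First, let $H_\pi(s)$ be the largest value of $\spn(h_\pi|_R)$ over the recurrent classes $R$ of $\pi$ that are reachable from $s$ under $\pi$. Transient states play no role in $H_\pi$.

Second, let $k_\pi$ be the least function $k:\S\to[0,\infty)$ that satisfies, at every state $s$, at least one of the conditions
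\begin{align}
 &k(s)\ge 1+P_sk, \label{eq-paid}\\
 &g_\pi(y)=g_\pi(s)\ \text{ and }\ k(y)\le k(s)\quad\text{for all } y\in G(s,\pi(s)). \label{eq-free}
\end{align}
The set of such functions contains $t_\pi$, is topologically closed, and is stable under pointwise minima. It therefore has a least element. Condition \eqref{eq-paid} counts the current step. Condition \eqref{eq-free} lets the step go uncounted when its outcome cannot change the gain, provided that we assume the least favorable successor. A transient state at which $k_\pi$ satisfies \eqref{eq-free} is called \emph{free} for $\pi$. Finally, define
\begin{equation}\label{eq-kappa}
 \kappa(\M):=1+\min_{\pi\in\Pi:\ g_\pi=g^*}\ \max_s\,\{H_\pi(s)+k_\pi(s)\}.
\end{equation}

Call $s$ a \emph{gamble} of $\pi$ if $g_\pi$ is not constant on $G(s,\pi(s))$. The next lemma shows how gambles control $k_\pi$.

\begin{lemma}\label{lem-k}
For every $\pi\in\Pi$:
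\begin{itemize}
\item[\rm (i)] $k_\pi\le t_\pi$. In particular, $k_\pi=0$ at recurrent states, and $\kappa(\M)\le 1+D(\M)$.
\item[\rm (ii)] If no path of $\pi$ visits gambles more than $j$ times, then $k_\pi\le j$. In particular, $k_\pi=0$ if $g_\pi$ is constant.
\item[\rm (iii)] If $\Var_s(g_\pi)\ge\sigma^2>0$ at every gamble $s$, then $k_\pi\le 1/(4\sigma^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $t_\pi$ satisfies \eqref{eq-paid} at transient states and \eqref{eq-free} at recurrent ones. A bias-optimal policy then gives the bound on $\kappa$. For (ii), let $k(s)$ be the largest number of visits to gambles along a path from $s$. For (iii), let $k=g_\pi(1-g_\pi)/\sigma^2$. Both functions satisfy \eqref{eq-paid} at gambles and \eqref{eq-free} elsewhere.
\end{proof}

\begin{example}[Delays]\label{ex-delay}
Take any MDP, a policy $\pi$ attaining \eqref{eq-kappa}, and a transition from a transient state of $\pi$ to a state $y$. Redirect this transition through a corridor of $j$ new states with one action and zero reward. Each corridor state advances with probability $1/2$ and otherwise returns to the first, and the last one advances to $y$. No policy's gain increases, and the gain of $\pi$ is unchanged. Assigning the value $k_\pi(y)$ to the new states shows that $\kappa$ does not increase. However, $D\ge 2^j$ in the new MDP. Since the new probabilities equal $1/2$, neither bound in \eqref{eq-summary} is exponential in $j$, whereas $D/\eps^2$ is. \hfill$\diamond$
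\end{example}

\section{Learning with the transition graph}\label{sec-graph}

\subsection{Pessimistic Bellman inequalities}\label{sec-systems}

Fix a pair $(s,a)$ with samples $X_1,\dots,X_{n(s,a)}$, and a function $v$ that is finite on $G(s,a)$. For a real $\theta$, call $\beta\ge0$ \emph{admissible} if $1+\beta(v(y)-\theta)\ge0$ for all $y\in G(s,a)$. Call $\theta$ \emph{certified} if $\theta\le\min_{G(s,a)}v$, or if some admissible $\beta$ satisfies
\begin{equation}\label{eq-bet}
 W(\beta,\theta):=\prod_{i=1}^{n(s,a)}\big(1+\beta(v(X_i)-\theta)\big)\ \ge\ e^L .
\end{equation}
Every number below a certified number is certified. Let $\ell_{sa}(v)$ be the supremum of the certified numbers, and set $\ell_{sa}(v):=-\infty$ if $v=-\infty$ somewhere on $G(s,a)$. This is our lower confidence bound for $P_{sa}v$. It is monotone in $v$, and it lies between the minimum and the maximum of $v$ on $G(s,a)$. With no samples, it equals the minimum.

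All iterates take values in the finite set
\[
 \V:=\{-\infty\}\cup\{0,\,n^{-2},\,2n^{-2},\dots,n\}.
\]
Let $\rd{z}$ be the largest element of $\V$ not exceeding $z$. Our algorithms solve systems of inequalities of the form
\begin{equation}\label{eq-system}
 x(i)\le\max\Big\{c_i,\ \max_{(s,a)\in E_i}\big[d_{sa}+\gamma\,\Psi_{sa}(x)\big]\Big\},\qquad x(i)\in\V .
\end{equation}
Here $i$ ranges over disjoint sets of states, and $E_i$ is a set of pairs $(s,a)$ with $s\in i$ whose successors lie in the union of these sets. The constants satisfy $c_i\in[-\infty,\infty)$, $d_{sa}\in\mathbb R$, and $\gamma\in(0,1]$, and each operator $\Psi_{sa}$ is monotone. We call $x$ a \emph{$\Psi$-solution} if it satisfies \eqref{eq-system}.

There is a greatest $\Psi$-solution, denoted by $x^\Psi$. To find it, start from $x\equiv n$ and repeatedly replace $x$ by the right-hand side of \eqref{eq-system}, rounded down to $\V$. By monotonicity, the iterates decrease and stay above every solution. They stop changing within $|\S|(n^3+2)$ sweeps. Since $\log W$ is concave in $\beta$, computing $x^\ell$ takes polynomially many one-dimensional concave maximizations.

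\subsection{The four phases of the algorithm}

\begin{myalgorithm}[Pessimistic value iteration on Bather's decomposition]\label{alg-1}\hfill\\
\textbf{Input:} the graph $G$, the rewards, the data, and $\delta$.

\smallskip\noindent
\textbf{Phase 1 (decomposition).} Compute the classes, blocks, and exit pairs from $G$.

\smallskip\noindent
\textbf{Phase 2 (class gains).} For each class $C$ and each $\rho\in\{0,1/n,\dots,1\}$, compute the greatest $h:C\to\V$ satisfying
\begin{equation}\label{eq-ph2}
 h(s)\le\max_{a\in\A_C(s)}\{r(s,a)-\rho+\ell_{sa}(h)\},\qquad s\in C .
\end{equation}
Let $f(C)$ be the largest $\rho$ for which this $h$ is not identically $-\infty$. Denote the corresponding solution by $h_C$, and put $Z_C:=\{s\in C:h_C(s)>-\infty\}$. Set $f(b):=-\infty$ for blocks that are not classes.

\smallskip\noindent
\textbf{Phase 3 (aggregated OSP).} Compute the greatest $\V$-valued function $V$ on blocks satisfying
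\begin{equation}\label{eq-ph3}
 V(b)\le\max\Big\{f(b),\ \max_{(s,a)\in\cE(b)}\ell_{sa}(V)\Big\}.
\end{equation}

\smallskip\noindent
\textbf{Phase 4 (policy).} On a class $C$ with $V(C)\le f(C)$, let $\hat\pi$ route to $Z_C$. On $Z_C$, let it attain the maximum in \eqref{eq-ph2} for $h=h_C$. On every other block $b$, choose $(s_b,a_b)\in\cE(b)$ with $V(b)\le\ell_{s_ba_b}(V)$, set $\hat\pi(s_b)=a_b$, and route to $s_b$ from the other states of $b$, if any.

\smallskip\noindent
\textbf{Output:} $\hat\pi$ and $V$. \hfill$\diamond$
\end{myalgorithm}

The function $h\equiv0$ satisfies \eqref{eq-ph2} for $\rho=0$, so $f(C)\ge0$ is well defined. Then the zero function satisfies \eqref{eq-ph3}, so $V\ge0$.

The graph enters in two ways. In Phase~2, the value $-\infty$ lets the algorithm discard any part of a class that the graph shows can be avoided forever. In Phase~3, iterating from above gives a state at least the value of its worst possible destination, even if no move toward any destination has been observed.

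\subsection{Performance results}

For $\pi\in\Pi$, let $m_\pi(s)$ be the least count $n(y,\pi(y))$ over the states $y$ that are reachable from $s$ under $\pi$ (including $s$ itself) and are not free.

\begin{theorem}[Oracle inequality]\label{thm-graph}
For every finite MDP, with probability at least $1-\delta$, the output of Algorithm~\ref{alg-1} satisfies
\begin{equation}\label{eq-oracle}
 g_{\hat\pi}(s)\ \ge\ V(s)\ \ge\ g_\pi(s)-40\sqrt{\frac{\big(1+H_\pi(s)+k_\pi(s)\big)L}{m_\pi(s)}}
\end{equation}
simultaneously for all $\pi\in\Pi$ and $s\in\S$, where the root is $+\infty$ if $m_\pi(s)=0$. In particular, with $n$ samples at every pair, the loss of $\hat\pi$ is at most $40\sqrt{\kappa(\M)L/n}$.
\end{theorem}

The proof is given in Section~\ref{sec-prf1}. The bound does not involve $\spn(h^*)$, $B$, $p_{\min}$, or any diameter or mixing time, even inside the logarithm.

\begin{remark}[Consequences]
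(a) If $g^*$ is constant, as in weakly communicating MDPs, every transient state of a gain-optimal policy is free. The bound then depends only on that policy's recurrent classes and on the data collected there. The transient coverage that is necessary in \cite{ZZC25} is therefore unnecessary once the graph is known.
(b) Let $\Gamma$ be the least positive loss of a policy in $\Pi$. With $n$ samples at every pair and $n>1600\kappa L/\Gamma^2$, the policy $\hat\pi$ is exactly gain-optimal with probability at least $1-\delta$. This is a finite-sample counterpart of \cite[Thm.~3.2]{YuH26}.
\end{remark}

\begin{remark}[Random rewards]\label{rem-rewards}
Suppose that rewards in $[0,1]$ are sampled independently of the transition data. One can run Algorithm~\ref{alg-1} with Hoeffding lower bounds $r^-\ge0$, which satisfy $r-2\sqrt{L/n(s,a)}\le r^-\le r$ with probability at least $1-\delta$. The first inequality in \eqref{eq-oracle} is unaffected. In the proof of the second, rewards enter only through \eqref{eq-rec} below, so only the numerical constant changes.
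\end{remark}

\section{Learning without the transition graph}\label{sec-nograph}

In this section there are $n$ samples at every pair, and $\hat G(s,a)$ is the set of successors observed at $(s,a)$.

\subsection{Two algorithms}

The first method is to run Algorithm~\ref{alg-1} with $\hat G$ in place of $G$. It is justified once every transition has been seen.

The second method does not need $\hat G=G$. It discounts the future at a rate of order $L/n$, so that it does not rely on routes long enough for an unseen transition to matter. Let $\hat\ell_{sa}$ be defined as $\ell_{sa}$ was, with $\hat G$ in place of $G$. It is monotone, and $\hat\ell_{sa}\ge\ell_{sa}$.

\begin{myalgorithm}[Pessimistic value iteration on the observed graph]\label{alg-2}\hfill\\
Set $\xi:=12L/n$ and $\gamma:=1-\xi$. If $\xi>1/2$, output any policy. Otherwise, compute the greatest $x:\S\to\V$ satisfying
\begin{equation}\label{eq-alg2}
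 x(s)\le\max_a\{\xi\, r(s,a)+\gamma\,\hat\ell_{sa}(x)\},\qquad s\in\S,
\end{equation}
and output a policy $\hat\pi$ that attains these maxima. \hfill$\diamond$
\end{myalgorithm}

\subsection{Performance results}

A union bound gives $\Pr(\hat G\ne G)\le|\S||\A|e^{-np_{\min}}$. Theorem~\ref{thm-graph} therefore has the following consequence.

\begin{cor}\label{cor-learned}
With probability at least $1-\delta-|\S||\A|e^{-np_{\min}}$, Algorithm~\ref{alg-1} run on $\hat G$ satisfies \eqref{eq-oracle}.
\end{cor}

\begin{theorem}\label{thm-nograph}
For every finite MDP, with probability at least $1-\delta$, the policy returned by Algorithm~\ref{alg-2} has loss at most
\[
 265\sqrt{\frac{\kappa(\M)L}{n}}+456\,\frac{D(\M)L}{n}.
\]
\end{theorem}

The proof is given in Section~\ref{sec-prf2}. Since $\kappa\le1+D$ and the loss never exceeds $1$, the theorem recovers the rate $\widetilde O(\sqrt{(1+D)/n})$ of \cite{ZuC24}. It improves on that rate whenever $\kappa\ll D\ll n/L$.

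Neither method uses prior bounds. One might hope for a single rule that trusts $\hat G$ when it is complete and remains safe when it is not. The next result, proved in Section~\ref{sec-prf-adapt}, rules this out.

\begin{proposition}[The two guarantees cannot be merged]\label{prop-adapt}
For every $n\ge10^6$, there are five-state MDPs $\M$ and $\M'$, differing only in their transition probabilities, with
\[
 \kappa(\M)=1,\qquad p_{\min}(\M)=n^{-1/2},\qquad D(\M')\le100\,n^{3/4}+1,
\]
and with the following property. For any rule that maps $n$ samples per pair to a stationary, possibly randomized, policy, at least one of the events
\[
 \{\text{loss}>n^{-1/4}/4\}\ \text{ under }\M,\qquad \{\text{loss}\ge0.09\}\ \text{ under }\M'
\]
has probability at least $0.46$.
\end{proposition}

For comparison, Corollary~\ref{cor-learned} gives loss $\widetilde O(n^{-1/2})$ on $\M$, and Theorem~\ref{thm-nograph} gives loss $\widetilde O(n^{-1/8})$ on $\M'$.

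\section{The value of the transition graph}\label{sec-minimax}

Consider the family of MDPs with $S$ states and $A$ actions per state that satisfy
\[
 \kappa(\M)\le\kappa_0,\qquad D(\M)\le D_0,\qquad p_{\min}(\M)\ge p_0 .
\]
A learner knows these parameters and the rewards, and it may query a generative model adaptively. On every MDP of the family, it must return a policy with loss at most $\eps$ with probability at least $0.9$. Let $N_{\rm graph}$ be the least total number of queries that suffices when the learner is also given $G$. Let $N_{\rm none}$ be the least number that suffices when it is not.

\begin{theorem}[Minimax sample complexity]\label{thm-minimax}
Let $S\ge3$, $A\ge2$, $0<\eps\le1/24$, and $8\le\kappa_0\le\min\{D_0,1/p_0\}$. Put
\[
 \nu_{\rm graph}:=\frac{\kappa_0}{\eps^2},\qquad
 \nu_{\rm none}:=\frac{\kappa_0}{\eps^2}+\min\Big\{\frac{D_0}{\eps},\frac1{p_0}\Big\}.
\]
There are absolute constants $c,C>0$ such that, for $j\in\{{\rm graph},{\rm none}\}$,
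\[
 c\,SA\,\nu_j\ \le\ N_j\ \le\ C\,SA\,\nu_j\log(SA\,\nu_j).
\]
The upper bounds are attained with nonadaptive queries and policies in $\Pi$. The lower bounds hold even if the returned policy may be randomized and history-dependent.
\end{theorem}

The proof is given in Section~\ref{sec-prf-minimax}. Letting $D_0\to\infty$ and $p_0\to0$ shows that MDPs with bounded $\kappa$ can be learned from $\widetilde O(SA/\eps^2)$ samples with the graph, and from no finite budget without it. The instances that force the extra term all have the same decomposition. Thus, knowing Bather's decomposition alone does not remove that term.

\section{Proofs for Algorithm~\ref{alg-1}}\label{sec-prf1}

We first reduce the analysis to a deterministic operator $\Phi$ (Section~\ref{sec-conc}). We then construct subsolutions for $\Phi$ from an arbitrary policy (Section~\ref{sec-subsol}), and combine the two steps (Section~\ref{sec-prf-main}).

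\subsection{Supporting lemmas on concentration}\label{sec-conc}

If $n(s,a)=0$, let $\Phi_{sa}(v):=\min_{G(s,a)}v$. Otherwise, let
\begin{equation}\label{eq-Phi}
 \Phi_{sa}(v):=\sup\Big\{P_{sa}w-\lambda\Var_{sa}(w)-\frac{6L}{\lambda\,n(s,a)}\Big\},
\end{equation}
where the supremum is over real functions $w\le v$ on $G(s,a)$ and over $\lambda>0$ with $\lambda\osc_{sa}(w)\le1/2$. An empty supremum is $-\infty$.

The operator $\Phi_{sa}$ is monotone and positively homogeneous, and it commutes with adding constants. Taking $w$ constant and $\lambda\to\infty$ gives the first of the inequalities
\begin{equation}\label{eq-Phi-bounds}
 \min_{G(s,a)}v\le\Phi_{sa}(v)\le P_{sa}v ,
\end{equation}
and the second is immediate. The operator is also superadditive. Indeed, if $(w_1,\lambda_1)$ and $(w_2,\lambda_2)$ are feasible for $v_1$ and $v_2$, then $w_1+w_2$ with $1/\lambda=1/\lambda_1+1/\lambda_2$ is feasible for $v_1+v_2$. By Cauchy--Schwarz, $\lambda\Var(w_1+w_2)\le\lambda_1\Var(w_1)+\lambda_2\Var(w_2)$.

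\begin{lemma}\label{lem-fixed}
For each pair $(s,a)$ and each nonrandom $v$ with values in $[-\infty,\infty)$,
\[
 \Pr\big(\ell_{sa}(v)>P_{sa}v\big)\le(n+1)e^{-L},\qquad \Pr\big(\ell_{sa}(v)<\Phi_{sa}(v)\big)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Drop the subscripts, restrict all functions to $G(s,a)$, and write $m=n(s,a)$. Both events are empty if $m=0$, if $v$ takes the value $-\infty$, or if $v$ is constant. Assume otherwise, so that $Pv>\min v$.

For the first bound, let $Y_i:=(v(X_i)-\min v)/(Pv-\min v)$. These variables are independent and nonnegative, with mean one. If $\ell(v)>Pv$, then some $\theta>Pv$ and some admissible $\beta$ satisfy \eqref{eq-bet}. Admissibility gives $t:=\beta(Pv-\min v)\in[0,1]$. Let $e_j$ be the $j$th elementary symmetric polynomial in $Y_1,\dots,Y_m$. Since $\binom mj t^j(1-t)^{m-j}\le1$,
\[
 e^L\le W(\beta,Pv)=\prod_{i=1}^m(1-t+tY_i)=\sum_{j=0}^m e_j\,t^j(1-t)^{m-j}\le\sum_{j=0}^m\frac{e_j}{\binom mj}.
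\]
The last sum does not depend on $t$ and has expectation $m+1$. Markov's inequality gives the claim.

For the second bound, fix $(w,\lambda)$ feasible in \eqref{eq-Phi}, and put $c:=\lambda\Var(w)+6L/(\lambda m)$ and $\theta:=Pw-c$. It suffices to show that $\Pr(\ell(w)<\theta)\le e^{-L}$, because $\ell(v)\ge\ell(w)$ and $\theta$ can be taken to increase to $\Phi(v)$. This is trivial if $\theta\le\min w$. Otherwise, $|w-\theta|\le\osc(w)$, so $\beta=\lambda/2$ is admissible and $z:=\beta(w-\theta)$ satisfies $|z|\le1/4$. In particular, $0\le Pz=\lambda c/2\le1/4$. From $1/(1+z)\le1-z+\frac43z^2$ we get
\[
 P\Big(\frac1{1+z}\Big)\le1-\frac23Pz+\frac43\Var(z)=1-\frac{\lambda c}{3}+\frac{\lambda^2\Var(w)}{3}=1-\frac{2L}m .
\]
Hence the product $W(\beta,\theta)$ formed with $w$ satisfies $\E[1/W]\le e^{-2L}$. Markov's inequality gives $\Pr(W<e^L)\le e^{-L}$.
\end{proof}

\begin{lemma}[Leave-one-out]\label{lem-loo}
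Consider a system \eqref{eq-system} with nonrandom constants, and let $E:=\bigcup_iE_i$. Suppose that each $\Psi_{sa}$ is determined by the samples at $(s,a)$ and satisfies $\Psi_{sa}\ge\ell_{sa}$. Then, with probability at least $1-|E|(n+1)^4e^{-L}$:
\begin{itemize}
\item[\rm (i)] $\ell_{sa}(x^\Psi)\le P_{sa}x^\Psi$ for all $(s,a)\in E$;
\item[\rm (ii)] $x^\Psi$ dominates every $\Phi$-solution of the system.
\end{itemize}
\end{lemma}

\begin{proof}
For an index $i$ and $u\in\V$, replace the $i$th inequality by $x(i)\le u$. Let $x^{i,u}$ be the greatest $\Psi$-solution of the modified system. It is independent of the samples at the pairs in $E_i$.

We claim that $x^{i,u}=x^\Psi$ when $u=x^\Psi(i)$. Indeed, $x^\Psi$ solves the modified system, so $x^{i,u}\ge x^\Psi$. By monotonicity, the right-hand side of the original $i$th inequality at $x^{i,u}$ is at least $x^\Psi(i)=u\ge x^{i,u}(i)$. Thus $x^{i,u}$ solves the original system, and the claim follows.

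Apply the first bound of Lemma~\ref{lem-fixed} to $x^{i,u}$, conditionally on the samples outside $E_i$, for every $i$, $(s,a)\in E_i$, and $u\in\V$. This shows that (i) fails with probability at most $|E|(n^3+2)(n+1)e^{-L}$.

The greatest $\Phi$-solution $x^\Phi$ is nonrandom. Except with probability $|E|e^{-L}$, the second bound of Lemma~\ref{lem-fixed} gives $\Psi_{sa}(x^\Phi)\ge\Phi_{sa}(x^\Phi)$ for all $(s,a)\in E$. Then $x^\Phi$ is a $\Psi$-solution, which proves (ii). Finally, $(n^3+2)(n+1)+1\le(n+1)^4$.
\end{proof}

\subsection{Supporting lemmas on subsolutions}\label{sec-subsol}

This subsection is deterministic. Fix $\pi\in\Pi$ and a nonempty set $X$ of states that is closed under $\pi$. Let $m\ge1$ satisfy $n(s,\pi(s))\ge m$ at every $s\in X$ that is not free. Let $K\ge1$ bound the span of $h_\pi$ on each recurrent class in $X$. Define
\begin{equation}\label{eq-scales}
 \omega:=\frac{6L}m,\qquad \eta:=\sqrt{K\omega},\qquad \lambda:=\frac\eta K=\frac\omega\eta,
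\end{equation}
and assume that $\eta\le1/16$. Since $m\le n$, we have
\begin{equation}\label{eq-order}
 2/n\le\omega\le\lambda\le\eta,\qquad 2K\le n .
\end{equation}
In both lemmas below, we compose a function with a slightly convex quadratic. The resulting Jensen gap pays for the variance penalty in \eqref{eq-Phi}. We use the fact that composition with a $2$-Lipschitz map multiplies variances by at most $4$.

\begin{lemma}[Recurrent classes]\label{lem-rec}
Let $R\subset X$ be a recurrent class of $\pi$ with gain $\rho_R$. There is $\tilde h:R\to[0,2K]$ such that
\begin{equation}\label{eq-rec}
 r_\pi(s)+\Phi_s(\tilde h)\ge\tilde h(s)+\rho_R-9\eta,\qquad s\in R .
\end{equation}
\end{lemma}

\begin{proof}
Let $h:=h_\pi-\min_Rh_\pi$, which takes values in $[0,K]$ on $R$, and let $\tilde h:=h+4\lambda h^2$. Since $8\lambda K=8\eta\le1$, the map $z\mapsto z+4\lambda z^2$ is $2$-Lipschitz on $[0,K]$. Hence $0\le\tilde h\le2K$, $\lambda\osc_s(\tilde h)\le1/2$, and $\Var_s(\tilde h)\le4\Var_s(h)$. By \eqref{eq-Phi},
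\[
 \Phi_s(\tilde h)\ge P_s\tilde h-4\lambda\Var_s(h)-\omega/\lambda=P_sh+4\lambda(P_sh)^2-\eta .
\]
Now $P_sh=h(s)+\rho_R-r_\pi(s)\ge h(s)-1$, so $(P_sh)^2\ge h(s)^2+2h(s)(P_sh-h(s))\ge h(s)^2-2K$. Substituting gives \eqref{eq-rec}.
\end{proof}

\begin{lemma}[Transient states]\label{lem-tr}
There is $U:X\to[0,1]$, constant on each recurrent class, such that:
\begin{itemize}
\item[\rm (i)] $U\le(g_\pi-10\eta)^+$, and $U(s)\ge g_\pi(s)-15\eta$ whenever $k_\pi(s)\le K$;
\item[\rm (ii)] at each $s\in X$, either $U\ge U(s)$ on $G(s,\pi(s))$, or $\Phi_s(U)\ge U(s)+\lambda$.
\end{itemize}
Consequently, both $v=U$ and $v=\rd U$ satisfy $v(s)\le\Phi_s(v)$ on $X$.
\end{lemma}

\begin{proof}
Define
\[
 u:=(g_\pi-10\eta-4\lambda k_\pi)^+,\qquad \psi(z):=z-4\eta z(1-z),\qquad U:=\psi(u).
\]
On $[0,1]$ we have $1/2\le\psi'\le2$ and $(z-\eta)^+\le\psi(z)\le z$. Together with $\lambda K=\eta$, this gives (i). Since $k_\pi=0$ at recurrent states, $U$ is constant on each recurrent class.

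The first alternative in (ii) holds if $s$ is recurrent, if $s$ is free, or if $u(s)=0$. At any other state, \eqref{eq-paid} holds and there are at least $m$ samples. There, $P_sg_\pi=g_\pi(s)$ implies
\[
 P_su\ge g_\pi(s)-10\eta-4\lambda P_sk_\pi\ge u(s)+4\lambda .
\]
We also have $P_sU=\psi(P_su)+4\eta\Var_s(u)$ and $\Var_s(U)\le4\Var_s(u)$. Using \eqref{eq-Phi} with the pair $(U,\eta)$,
\[
 \Phi_s(U)\ge P_sU-\eta\Var_s(U)-\omega/\eta\ge\psi(P_su)-\lambda\ge U(s)+2\lambda-\lambda .
\]
This proves (ii). For the last assertion, the first alternative survives rounding, and then \eqref{eq-Phi-bounds} applies. Under the second alternative, rounding lowers $\Phi_s(U)$ by at most $n^{-2}\le\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-graph}}\label{sec-prf-main}

Phase~2 uses only samples at class-preserving pairs. Given $f$, Phase~3 uses only samples at exit pairs. We may therefore apply Lemma~\ref{lem-loo} with $\Psi=\ell$ to each system \eqref{eq-ph2}, and to \eqref{eq-ph3} conditionally on the data of Phase~2. Each pair occurs in at most $n+1$ systems. Hence all the conclusions hold with probability at least $1-|\A|(n+1)^5e^{-L}=1-\delta$. We work on this event, and the rest of the proof is deterministic.

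\medskip\noindent
\textbf{(i) The bound $g_{\hat\pi}\ge V$.}
We have $V\le P_{\hat\pi}V$. At class-preserving actions this holds because $V$ is constant on classes. At the selected exit pairs it follows from Lemma~\ref{lem-loo}(i). Hence $V\le P^*_{\hat\pi}V$.

Let $R$ be a recurrent class of $\hat\pi$. By Lemma~\ref{lem-bather}, $R$ lies in a class $C$, so $\hat\pi$ is class-preserving on $R$. If Phase~4 had selected an exit pair in $C$, routing would place its state in $R$, which is impossible. Thus $V(C)\le f(C)$.

The set $Z_C$ is closed under $\hat\pi$, because $\ell_{sa}(h_C)>-\infty$ requires $G(s,a)\subset Z_C$. Since $\hat\pi$ routes to $Z_C$, it follows that $R\subset Z_C$. By Lemma~\ref{lem-loo}(i),
\[
 f(C)+h_C\le r_{\hat\pi}+P_{\hat\pi}h_C\quad\text{on }R .
\]
Averaging with the stationary distribution on $R$ gives $g_{\hat\pi}\ge f(C)\ge V$ there. The rows of $P^*_{\hat\pi}$ are supported on recurrent states, so $g_{\hat\pi}=P^*_{\hat\pi}g_{\hat\pi}\ge P^*_{\hat\pi}V\ge V$.

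\medskip\noindent
\textbf{(ii) A lower bound on $f$.}
Fix $\pi\in\Pi$ and a state $s_0$ with $m_\pi(s_0)\ge1$. In Section~\ref{sec-subsol}, let $X$ be the set reachable from $s_0$, and take $m=m_\pi(s_0)$ and $K=1+H_\pi(s_0)+k_\pi(s_0)$. Since $16\sqrt6<40$, it suffices to prove that
\begin{equation}\label{eq-goal}
 V(s_0)\ge g_\pi(s_0)-16\eta .
\end{equation}
As $V\ge0$, we may assume $\eta\le1/16$.

Let $R\subset X$ be a recurrent class of $\pi$, contained in the class $C$. We claim that
\begin{equation}\label{eq-f}
 f(C)\ge(\rho_R-10\eta)^+ .
\end{equation}
We may assume $\rho_R>10\eta$. Choose a multiple $\rho$ of $1/n$ in $[\rho_R-10\eta,\,\rho_R-10\eta+1/n]$. Let $h$ equal $\rd{\tilde h}$ on $R$ and $-\infty$ on $C\setminus R$. By \eqref{eq-order}, we have $\rho\le1$ and $h\ge\tilde h-n^{-2}$ on $R$. Since $R$ is closed under $\pi$, Lemma~\ref{lem-rec} gives
\[
 r_\pi(s)-\rho+\Phi_s(h)\ge\tilde h(s)+\eta-n^{-1}-n^{-2}\ge h(s),\qquad s\in R .
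\]
Thus $h$ is a $\Phi$-solution of \eqref{eq-ph2}, and Lemma~\ref{lem-loo}(ii) yields $f(C)\ge\rho$. This proves \eqref{eq-f}.

\medskip\noindent
\textbf{(iii) A lower bound on $V$.}
Let $v$ equal $\rd U$ on $X$ and $0$ elsewhere, and define $V'(b):=\max_{s\in b}v(s)$. We show that $V'$ is a $\Phi$-solution of \eqref{eq-ph3}. The inequality at $b$ is clear if $V'(b)=0$. Otherwise, let $Z\subset b\cap X$ be the set of states that attain the maximum.

If $(s,\pi(s))\in\cE(b)$ for some $s\in Z$, then Lemma~\ref{lem-tr} gives $V'(b)=v(s)\le\Phi_s(v)\le\Phi_s(V')$, as required.

If not, then $b$ is a class and $\pi$ is class-preserving on $Z$. For $s\in Z$, all successors lie in $b$, and $v(s)\le\Phi_s(v)\le P_sv$. Since $v(s)$ is the maximum of $v$ on $b$, all successors lie in $Z$. Thus $Z$ is closed under $\pi$ and contains a recurrent class $R$. By Lemma~\ref{lem-tr}(i) and \eqref{eq-f}, $V'(b)\le(\rho_R-10\eta)^+\le f(b)$, as required.

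Lemma~\ref{lem-loo}(ii) now gives $V(s_0)\ge v(s_0)\ge g_\pi(s_0)-15\eta-n^{-2}$, which implies \eqref{eq-goal}. \qed

\section{Proofs for Algorithm~\ref{alg-2}}\label{sec-prf2}

Throughout this section $n(s,a)=n$ and $\omega=6L/n$, so that $\xi=2\omega$. The operators $\ell$, $\Phi$, and $\osc$ still refer to the true graph. They are used only in the analysis.

\subsection{Supporting lemmas}

The first lemma bounds the effect of ignoring unseen successors.

\begin{lemma}\label{lem-unseen}
If $n\ge L$, then $\hat\ell_{sa}(v)\le\ell_{sa}(v)+\omega\osc_{sa}(v)$ for every real function $v$.
\end{lemma}

\begin{proof}
Write $o=\osc_{sa}(v)$. The claim is clear if $o=0$. Otherwise, let $\theta<\hat\ell_{sa}(v)$ and $\theta':=\theta-\omega o$. We show that $\theta'$ is certified with respect to $G$. We may assume $\theta'>\min_{G(s,a)}v$. Then $|v-\theta|\le o$ on $G(s,a)$, so every $\beta\le\beta_0:=1/(2o)$ is admissible for $\theta$, and also for $\theta'$.

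Since $\theta<\hat\ell_{sa}(v)$, some $\beta\ge0$ has $W(\beta,\theta)\ge e^L$ with all factors positive. If $\beta\le\beta_0$, then $\theta$ is certified, and so is $\theta'$. If $\beta>\beta_0$, concavity of $\log W(\cdot,\theta)$ on $[0,\beta]$ gives $W(\beta_0,\theta)\ge1$. Each factor of $W(\beta_0,\theta)$ lies in $[1/2,3/2]$, and replacing $\theta$ by $\theta'$ adds $\omega/2$ to it. Hence
\[
 W(\beta_0,\theta')\ge(1+\omega/3)^n=(1+2L/n)^n\ge e^L. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem-time}
Let $\pi\in\Pi$ and suppose that $\omega B\le1/16$. There is $\tilde t:\S\to[0,4B]$ that vanishes at the recurrent states of $\pi$ and satisfies $\Phi_s(-\tilde t)\ge1-\tilde t(s)$ at its transient states.
\end{lemma}

\begin{proof}
We may assume that $\pi$ has a transient state, so that $B\ge1$. Let $t=t_\pi$ and $\varphi(z):=z-z^2/(4B)$. On $[0,B]$ we have $1/2\le\varphi'\le1$. At a transient state $s$,
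\[
 P_st=t(s)-1,\qquad P_s\varphi(t)=\varphi(P_st)-\frac{\Var_s(t)}{4B},\qquad \Var_s(\varphi(t))\le\Var_s(t).
\]
Using \eqref{eq-Phi} with the pair $(-\varphi(t),1/(4B))$,
\[
 \Phi_s(-\varphi(t))\ge-\varphi(t(s)-1)-4B\omega\ge-\varphi(t(s))+\tfrac12-\tfrac14 .
\]
Take $\tilde t=4\varphi(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-nograph}}

Let $\pi$ attain \eqref{eq-kappa}, and use Section~\ref{sec-subsol} with $X=\S$, $m=n$, and $K=\kappa(\M)$. We prove that the loss of $\hat\pi$ is at most $108\eta+76\omega D$, which implies the theorem. We may assume that $\eta\le1/16$ and $\omega B\le1/16$, since otherwise this bound exceeds $1$. Then $n\ge L$, $\gamma\ge1/2$, and $\xi/\gamma\le4\omega$.

Let $x$ be the function computed by the algorithm. The zero function satisfies \eqref{eq-alg2}, and $\max x\le\xi+\gamma\max x$, so $0\le x\le1$. We work on the event of Lemma~\ref{lem-loo} for \eqref{eq-alg2} with $\Psi=\hat\ell$, which has probability at least $1-\delta$.

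\medskip\noindent
\textbf{(i) A lower bound on $x$.}
Take $\tilde h$ from Lemma~\ref{lem-rec} on each recurrent class of $\pi$, and set $\tilde h=0$ at its transient states. With $U$ and $\tilde t$ from Lemmas~\ref{lem-tr} and~\ref{lem-time}, define
\[
 w:=U+(\xi/\gamma)(\tilde h-\tilde t)-11\eta .
\]
On a recurrent class $R$, the function $U$ is constant and $\tilde t=0$. There, $w\le\rho_R+8\omega K-11\eta\le\rho_R-10\eta$, because $8\omega K=8\eta^2\le\eta$. Hence \eqref{eq-rec} gives
\[
 \xi r_\pi(s)+\gamma\Phi_s(w)\ge\gamma w(s)+\xi(\rho_R-9\eta)\ge w(s)+\xi\eta,\qquad s\in R .
\]
At a transient state $s$, we have $\tilde h(s)=0\le\tilde h$ and $w(s)\le1-\eta$. Monotonicity and superadditivity of $\Phi_s$ give $\Phi_s(w)\ge w(s)+\xi/\gamma$. Hence
\[
 \xi r_\pi(s)+\gamma\Phi_s(w)\ge\gamma w(s)+\xi\ge w(s)+\xi\eta .
\]
Since $\xi\eta\ge n^{-2}$, it follows that $\rd{w^+}$ is a $\Phi$-solution of \eqref{eq-alg2}. By Lemma~\ref{lem-loo}(ii),
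\begin{equation}\label{eq-xlow}
 x\ge w-n^{-2}\ge g^*-\zeta,\qquad\text{where }\ \zeta:=27\eta+16\omega B .
\end{equation}

\medskip\noindent
\textbf{(ii) An upper bound on $x$.}
From now on, the subscript $s$ refers to $\hat\pi$. Lemmas~\ref{lem-loo}(i) and~\ref{lem-unseen} give
\begin{equation}\label{eq-xsub}
 x(s)\le\xi r_{\hat\pi}(s)+\gamma P_sx+\omega\osc_s(x),\qquad s\in\S .
\end{equation}
In particular, $x\le P_{\hat\pi}x+3\omega$. Let $Y$ be the first recurrent state visited under $\hat\pi$. The expected time to reach it is at most $B$, so
\begin{equation}\label{eq-stop}
 x(s)\le\E_s[x(Y)]+3\omega B .
\end{equation}

Put $\Delta:=\zeta+\max_s\{x(s)-g^*(s)\}$, and let $R$ be a recurrent class of $\hat\pi$. Since $P_{\hat\pi}g^*\le g^*$, the function $g^*$ is constant on $R$. By \eqref{eq-xlow}, we therefore have $\spn(x|_R)\le\Delta$. This is what keeps the last term of \eqref{eq-xsub} small on $R$, where the process stays forever. Writing $P$ for the restriction of $P_{\hat\pi}$ to $R$, we obtain
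\begin{equation}\label{eq-xR}
 x\le\xi\,(r_{\hat\pi}+\Delta/2)+\gamma Px\quad\text{on }R .
\end{equation}
By \eqref{eq-aoe}, $r_{\hat\pi}\le g^*+(I-P)h^*$ on $R$. The matrix $Q:=\xi(I-\gamma P)^{-1}$ is stochastic, and $Q(I-P)=\xi(I-QP)$. Hence, on $R$,
\[
 x\le Qr_{\hat\pi}+\Delta/2\le g^*+2\omega\spn(h^*)+\Delta/2 .
\]
Combining this with \eqref{eq-stop} and $\E_s[g^*(Y)]\le g^*(s)$ gives $\Delta-\zeta\le3\omega D+\Delta/2$. That is, $\Delta\le2\zeta+6\omega D$.

\medskip\noindent
\textbf{(iii) The gain of $\hat\pi$.}
Average \eqref{eq-xR} with the stationary distribution $\mu$ on $R$. This gives $\mu x\le g_{\hat\pi}+\Delta/2$ on $R$. Since $\spn(x|_R)\le\Delta$, we get $x\le g_{\hat\pi}+3\Delta/2$ at all recurrent states. By \eqref{eq-stop} and \eqref{eq-xlow},
\[
 g_{\hat\pi}(s)=\E_s[g_{\hat\pi}(Y)]\ge x(s)-3\omega B-\tfrac32\Delta\ge g^*(s)-4\zeta-12\omega D .
\]
Finally, $4\zeta+12\omega D\le108\eta+76\omega D$. \qed

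\section{Proofs of the minimax and impossibility results}\label{sec-prf3}

\subsection{Proof of Theorem~\ref{thm-minimax}}\label{sec-prf-minimax}

\noindent
\textbf{(i) Upper bounds.}
Take $\delta=1/20$ and $n=\lceil C'\nu_j\log(SA\nu_j)\rceil$ samples per pair. For a large absolute constant $C'$, the ratio $\nu_jL/n$ is as small as we wish. With the graph, apply Theorem~\ref{thm-graph}. Without it, apply Theorem~\ref{thm-nograph} if $D_0/\eps\le1/p_0$, and Corollary~\ref{cor-learned} otherwise.

\medskip\noindent
\textbf{(ii) The hard instances.}
Both lower bounds use two absorbing states, \emph{win} with reward $1$ and \emph{lose} with reward $0$, and $S-2$ decision states. At a decision state $i$, every action $a$ stays at $i$ with probability $1-1/T$, where $T\ge2$. It moves to win with probability $\theta_{ia}/T$ and to lose with probability $(1-\theta_{ia})/T$. Thus $B=T$.

For an arbitrary policy started at $i$, let $w_{ia}$ be the probability that it leaves $i$ through action $a$. These numbers sum to one over $a$ and do not depend on $\theta$. The gain at $i$ is $\sum_aw_{ia}\theta_{ia}$. Say that the policy \emph{selects} $a$ at $i$ if $w_{ia}\ge2/3$. It selects at most one action at $i$. If one $\theta_{ia}$ exceeds all others at $i$ by at least $3\eps$, then every policy with loss at most $\eps$ selects that action.

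\medskip\noindent
\textbf{(iii) The term $\kappa_0/\eps^2$.}
This part adapts the transient-time construction of \cite{ZuC24}. Let $T=\kappa_0/4$, and give the decision states reward $1/2$. In the base instance, $\theta_{i1}=1/2+3\eps$ and $\theta_{ia}=1/2$ for $a\ne1$. For each $i$ and $a\ne1$, an alternative instance changes only $\theta_{ia}$, to $1/2+6\eps\le3/4$. All these instances have the same graph. They belong to the family, because
\[
 \kappa\le1+T\le\kappa_0,\qquad D\le T/4+T\le D_0,\qquad p_{\min}\ge1/(4T)\ge p_0 .
\]

We use the change-of-measure inequality \cite[Lem.~1]{KCG16}. If two instances differ only in one row, and $N_{ia}$ is the number of queries to that row, then every event $F$ determined by the learner's run satisfies
\[
 \E[N_{ia}]\cdot{\rm KL}(\text{base row}\,\|\,\text{alternative row})\ge\kl\big(\Pr(F),\Pr'(F)\big).
\]
Here $\kl$ is the binary relative entropy, $\E$ and $\Pr$ refer to the base instance, and $\Pr'$ refers to the alternative. Let $F$ be the event that the output selects action $1$ at $i$. The right-hand side is at least $\kl(0.9,0.1)>1$. The divergence between the rows is $\kl(1/2,1/2+6\eps)/T\le192\eps^2/T$. Summing over $i$ and $a\ne1$ gives
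\[
 N_{\rm none}\ge N_{\rm graph}\ge\frac{(S-2)(A-1)\kappa_0}{768\,\eps^2}.
\]

\medskip\noindent
\textbf{(iv) The term $\min\{D_0/\eps,1/p_0\}$.}
This part hides rare transitions, as do the lower bounds in \cite{ZZC25,WWO25}. Let
\[
 q:=\max\{p_0,\,3\eps/D_0\}\le1/8,\qquad T:=\max\{2,\,3\eps/q\}\le D_0,
\]
so that $3\eps\le qT\le1/4$. Give the decision states reward $1$. At each decision state $i$, one \emph{safe} action $a_i^*$ has $\theta=1$. Every other action has $\theta=1-qT$, so it moves to lose with probability $q$. The policy that takes the safe actions is optimal and has no gambles, and $h^*=0$. Hence $\kappa=1$, $D=T\le D_0$, and $p_{\min}=q\ge p_0$.

Draw the safe actions independently and uniformly. Consider a successful learner that makes at most $N$ queries without the graph. Some decision state $i$ receives at most $N/(S-2)$ queries in expectation. Put $m:=10N/(S-2)$. By Markov's inequality, with probability at least $0.8$ the learner makes at most $m$ queries at $i$ and its output selects $a_i^*$.

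Generate each answer at $i$ as ``stay,'' ``win,'' or ``marked,'' with probabilities $1-1/T$, $1/T-q$, and $q$. A marked answer is reported as win for the safe action and as lose for any other. Define a \emph{reference run} from the same randomness, in which every marked answer at $i$ is reported as lose, and which is aborted if it attempts more than $m$ queries at $i$.

The reference run is independent of $a_i^*$. It therefore selects $a_i^*$ with probability at most $1/A$. It meets at most $qm$ marked answers at $i$ in expectation, so it meets one at action $a_i^*$ with probability at most $qm/A$. If it meets none there, it agrees with the actual run until it ends or is aborted. Therefore
\[
 0.8\le1/A+qm/A .
\]
Since $A\ge2$, this gives $N\ge0.03(S-2)A/q$, where $1/q\ge\frac13\min\{D_0/\eps,1/p_0\}$. Together with (iii), this proves the lower bound on $N_{\rm none}$. \qed

\subsection{Proof of Proposition~\ref{prop-adapt}}\label{sec-prf-adapt}

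Put $\theta=n^{-1/2}$, $\Delta=n^{-1/4}$, and $q=1/(100n)$. The MDP $\M$ has absorbing states $y$ and $z$, with rewards $1$ and $1-\Delta$, and states $c_1,c_2,c_3$ with reward $0$. There are two actions at each $c_j$. The first moves to $c_{j+1}$ with probability $\theta$ and to $c_1$ otherwise, where $c_4:=y$. The second moves to $z$. Always taking the first action is gain-optimal and involves no gambles, so $\kappa(\M)=1$.

The MDP $\M'$ follows $\M$ with probability $1-q$ at each step, and otherwise jumps to a uniformly random state. There are eight state-action pairs, so the two laws of the data are within total variation distance $8nq=0.08$.

For a stationary policy $\pi$, let $v_\pi$ be its $(1-q)$-discounted value function in $\M$. In $\M'$ the policy is irreducible, its gain is the average of $qv_\pi$ over the five states, and its bias is $v_\pi$ plus a constant. This follows by substitution into the policy evaluation equation. Hence $B=0$ in $\M'$, and a policy is gain-optimal there exactly when $v_\pi$ equals the optimal discounted value function $v^*$. Using the second action shows that
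\[
 (1-q)(1-\Delta)\le qv^*\le1 .
\]
Therefore $D(\M')\le\Delta/q+1=100n^{3/4}+1$, and the optimal gain of $\M'$ is at least $0.96$.

Now suppose that $\pi$ has loss at most $\Delta/4$ in $\M$. Started at $c_1$ in $\M$, it ever reaches $z$ with probability at most $1/4$. Reaching $y$ takes three consecutive advances, so it is at $y$ at time $t$ with probability at most $t\theta^3$. Hence
\[
 qv_\pi(c_1)\le1/4+\theta^3/q=1/4+100n^{-1/2}\le0.35 .
\]
Its gain in $\M'$ is then at most $(4+0.35)/5=0.87$, so its loss there is at least $0.09$. By the total variation bound, the probabilities of the two events in the proposition sum to at least $0.92$. \qed

\section{Concluding remarks}\label{sec-concl}

We have separated the cost of learning in multichain average-reward MDPs into two parts. Estimating the probabilities that matter costs $\widetilde\Theta(\kappa/\eps^2)$ samples per pair. Not knowing which transitions are possible adds $\widetilde\Theta(\min\{D/\eps,1/p_{\min}\})$. The graph assumption of \cite{YuH26} is thus harmless in the limit of infinitely many samples, but it can reduce the required sample size by an unbounded factor.

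The results have limitations. Our algorithms keep one counter per observed transition. This takes no more entries than the graph itself, but it is not model-free in the sense of Q-learning. We do not know whether Theorem~\ref{thm-graph} can be achieved with $O(|\A|)$ working memory. The bounds of Theorem~\ref{thm-minimax} are minimax rather than instance-wise, and they differ by one logarithmic factor. Finally, we have considered only the gain. Like the base algorithm of \cite{YuH26}, Algorithm~\ref{alg-1} may choose slow or costly transient routes, and Proposition~\ref{prop-adapt} shows that such routes are fragile when the graph is wrong. It would be of interest to find the best tradeoff between gain, transient reward, and tolerance to errors in the graph.

\end{document}
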